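# Prepivoting without a Conservative Covariance: The Matrix Geometric Mean in Finite Population Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In a randomized experiment with several outcomes, the covariance of the estimated average treatment effects is not identified. The accepted remedy is to estimate a matrix exceeding it in the Loewner order and to appeal to Anderson's theorem. We show that joint inference does not need such a matrix.

Consider a two-arm completely randomized or rerandomized experiment with a fixed number $d$ of outcomes, bounded fourth moments, nonsingular limiting covariances $\Sigma_1,\Sigma_0$ within the arms after linear covariate adjustment, and a level $\alpha\le0.3$. Replace the unidentified cross-covariance of the potential outcomes by the matrix geometric mean of $\Sigma_1$ and $\Sigma_0$. Unless these matrices are proportional, the resulting covariance is not conservative. Nevertheless, the Wald test with the usual $\chi^2_d$ cutoff is asymptotically valid whenever the ratio of the extreme eigenvalues of $\Sigma_0^{-1}\Sigma_1$ is below an explicit threshold. At $\alpha=0.05$ the threshold is about 47 for $d=2$ and 1115 for $d=25$, and it is asymptotically sharp as $d$ grows.

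Below the threshold, the confidence ellipsoid has the smallest limiting volume of any valid procedure, in the worst case over populations with the given $\Sigma_1,\Sigma_0$. Regions calibrated to a conservative covariance can need nearly twice as many units when $d$ is large. A closed-form modification is valid for every eigenvalue ratio, never exceeds Neyman's covariance, and is within a factor $1+O(d^{-1/2})$ of optimal in sample size. Its randomization test is also exact under the sharp null. The proofs rest on a new Gaussian comparison inequality and a determinant inequality on the orthogonal group.

## 1 Introduction

Inference for average treatment effects in a finite population faces an obstacle that no amount of data removes. The covariance of the usual estimators depends on the association between a unit's two potential outcomes, and these are never observed together. Since Neyman (1923), the response has been to estimate an upper bound. For a vector of effects, this means an upper bound in the Loewner order (Li and Ding, 2017; Ding et al., 2019).

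Such bounds underlie the randomization tests that are exact for Fisher's sharp null and asymptotically valid for Neyman's weak null (Wu and Ding, 2021; Zhao and Ding, 2021). Cohen and Fogarty (2022) gave a general construction, based on the prepivoting of Beran (1988). They transform a statistic by its distribution function under a Gaussian law with a conservative covariance, and deduce validity from the theorem of Anderson (1955). Fogarty (2026) extended the comparison to convex sets without symmetry, again under the Loewner order. The resulting tests can be very conservative. In the largest multivariate simulation of Cohen and Fogarty, they reject a true weak null at rates of 0.003 to 0.005 when the nominal level is 0.05. Those authors attribute the conservativeness to the lack of identification, which every valid procedure must face. How much of it is really forced, and which procedure pays only that much?

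For a scalar effect there is a largest variance compatible with what is identified, and much work has gone into estimating it (Aronow et al., 2014; Wang et al., 2020; Imbens and Menzel, 2021; Gao et al., 2024; Mikhaeil and Green, 2024). Harshaw et al. (2026) optimize variance bounds in general designs. For a vector of effects the compatible covariances usually have no largest element. Every conservative matrix then describes a population that cannot exist, and sharpening the bound does not remove this defect.

We give up conservativeness and calibrate to a single compatible covariance, the one obtained from the matrix geometric mean of the two within-arm covariances. Other compatible covariances exceed it in some directions, so Anderson's theorem does not apply and stochastic dominance fails. We prove that it is nonetheless least favorable at level $\alpha$, provided that the two within-arm covariances are not extremely far from proportional. The proviso can be checked from the data. Under it, the minimax volume of a valid confidence region, given the limiting within-arm covariances, has a closed form, and an ordinary Wald ellipsoid attains it. When the proviso fails, a bounded inflation restores validity.

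The geometric mean has a known role in a related deterministic problem: it gives the largest ellipsoid inside the Minkowski sum of two ellipsoids (Chernousko, 1994). Conservative covariances correspond to ellipsoids containing that sum. In these terms, our result says that the inscribed ellipsoid already has enough Gaussian probability. Our comparison inequality uses a method developed for weighted gamma sums by Bock et al. (1987) and Székely and Bakirov (2003), who compare sums with a common mean. We constrain a moment generating function instead, which turns the problem into one about determinants. The matching lower bound uses a standard Bayesian argument.

Section 2 sets out notation and assumptions, and §3 describes the compatible covariances. Section 4 presents the procedure, its validity and optimality, and examples. Section 5 states the Gaussian comparisons behind these results, and §6 applies one of them to arbitrary convex sets of covariances. Section 7 concludes. The proofs of the main results are in the appendix.

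## 2 Notation and review

### 2.1 Notation for finite populations

Unit $i=1,\dots,N$ has fixed potential outcomes $y_i(1),y_i(0)\in\mathbb R^d$ and covariates $x_i\in\mathbb R^k$, centered so that $\sum_ix_i=0$. The dimensions $d\ge1$ and $k\ge0$ are fixed. The assignment $Z\in\{0,1\}^N$ treats $n_1$ units and leaves $n_0=N-n_1$ as controls, and we observe $y_i(Z_i)$. The estimand is $\bar\tau=N^{-1}\sum_i\{y_i(1)-y_i(0)\}$. For $\theta\in\mathbb R^d$, the weak null states that $\bar\tau=\theta$. The sharp null states that $y_i(1)-y_i(0)=\theta$ for every $i$.

We write $\succeq$ for the Loewner order, $\omega_d$ for the volume of the unit ball, and $F_d$ for the $\chi^2_d$ distribution function. Fix a level $\alpha$ and put

$$
c=F_d^{-1}(1-\alpha),\qquad s=1-\frac dc,\qquad t=\frac{s}{1-s}=\frac cd-1 .
$$

**Throughout we assume $c>d$.** This holds for every $d$ when $\alpha\le0.3$. For fixed $\alpha$, both $s$ and $t$ are $O(d^{-1/2})$.

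### 2.2 Designs and estimators

Let $\hat\delta(z)$ be the treated-minus-control difference in covariate means under assignment $z$. Except in Theorem 2, $Z$ is uniform on

$$
\Omega=\Big\{z\in\{0,1\}^N:\ \textstyle\sum_iz_i=n_1,\ \sqrt N\hat\delta(z)\in\mathcal M\Big\},
$$

where $\mathcal M\subseteq\mathbb R^k$ is a fixed closed convex set with nonempty interior. The choice $\mathcal M=\mathbb R^k$ gives complete randomization. Other choices give rerandomization (Morgan and Rubin, 2012).

Within each arm $z$, regress the observed outcomes on an intercept and the covariates. Let $\hat\tau$ be the treated intercept minus the control intercept (Lin, 2013), and let $\hat\Sigma_z$ be the empirical covariance of the residuals in arm $z$. Without covariates, these are the difference in means and the within-arm covariances.

### 2.3 Regularity conditions

Let $e_i(z)$ be the residual from the least squares regression of $y_i(z)$ on $(1,x_i)$ over all $N$ units. We consider sequences of populations with $N\to\infty$.

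**Assumption 1.** $p_N=n_1/N\to p\in(0,1)$. Write $q_N=1-p_N$ and $q=1-p$.

**Assumption 2.** The population mean and covariance of $(y_i(1),y_i(0),x_i)$ converge. The limiting covariance of $x_i$ is positive definite, and so is $\Sigma_z=\lim N^{-1}\sum_ie_i(z)e_i(z)^T$ for $z=0,1$.

**Assumption 3.** $N^{-1}\sum_i\{\|y_i(1)\|^4+\|y_i(0)\|^4+\|x_i\|^4\}$ is bounded.

A sequence of confidence regions $C_N$ is *valid* if $\liminf_N\mathbb P(\bar\tau\in C_N)\ge1-\alpha$ for every sequence of potential outcomes satisfying these assumptions.

## 3 Useful results on compatible covariances

The following is standard (Lin, 2013; Li and Ding, 2017, 2020). A short proof is included in §B.3.

**Proposition 1.** *Under Assumptions 1–3, $\hat\Sigma_z\to\Sigma_z$ in probability, and $\sqrt N(\hat\tau-\bar\tau)$ converges in distribution to $\mathcal N(0,V)$, where*

$$
V=\frac qp\Sigma_1+\frac pq\Sigma_0+\Sigma_{10}+\Sigma_{10}^T,\qquad \Sigma_{10}=\lim N^{-1}\sum_ie_i(1)e_i(0)^T. \tag{1}
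$$

Given $\Sigma_1$ and $\Sigma_0$, let $\mathcal V$ be the set of matrices (1) with

$$
\begin{pmatrix}\Sigma_1&\Sigma_{10}\\ \Sigma_{10}^T&\Sigma_0\end{pmatrix}\succeq0 .
$$

Every element of $\mathcal V$ occurs. To obtain it, draw the units' potential outcomes independently from a Gaussian law with this block covariance. Under such sampling, the law of the observed data does not depend on $\Sigma_{10}$.

Call $\bar V$ *conservative* if $\bar V\succeq V$ for all $V\in\mathcal V$. The usual example is Neyman's covariance,

$$
V_{\rm Ney}=\Sigma_1/p+\Sigma_0/q .
$$

Choose an invertible $F$ that diagonalizes both within-arm covariances, so that

$$
\Sigma_z=FD_z^2F^T,\qquad D_z=\operatorname{diag}(\sigma_{z1},\dots,\sigma_{zd}),\qquad \sigma_{zj}>0 .
$$

The compatible cross-covariances are then exactly

$$
\Sigma_{10}=FD_1KD_0F^T,\qquad \|K\|_{\rm op}\le1. \tag{2}
$$

The choice $K=I$ gives the matrix geometric mean (Bhatia, 2007, Chapter 4),

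$$
\Sigma_1\#\Sigma_0=\Sigma_0^{1/2}\big(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}\big)^{1/2}\Sigma_0^{1/2}.
$$

The corresponding element of $\mathcal V$ is

$$
V_\#=\frac qp\Sigma_1+\frac pq\Sigma_0+2\,\Sigma_1\#\Sigma_0 . \tag{3}
$$

We have $V_\#=F\operatorname{diag}(v_j^\#)F^T$ and $V_{\rm Ney}=F\operatorname{diag}(v_j^{\rm Ney})F^T$, where

$$
v_j^\#=\frac{(q\sigma_{1j}+p\sigma_{0j})^2}{pq},\qquad v_j^{\rm Ney}=v_j^\#+(\sigma_{1j}-\sigma_{0j})^2 .
$$

## 4 Prepivoting with the geometric mean

### 4.1 The procedure and its validity

Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Sigma_0^{-1}\Sigma_1$. It equals one exactly when the two matrices are proportional. Define $\kappa_*>1$ and $\beta>1$ by

$$
\cosh\big(\tfrac14\log\kappa_*\big)=\frac{c}{c-d},\qquad \beta=\frac{1+2t\max(p,q)}{1+2tpq}. \tag{4}
$$

Thus $\beta\le1+2t=1+O(d^{-1/2})$, and $\beta=2c/(c+d)$ when $p=1/2$. At $\alpha=0.05$ the threshold takes the following values, rounded down.

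| $d$ | 2 | 3 | 5 | 10 | 25 |
|---|---|---|---|---|---|
| $\kappa_*$ | 47 | 70 | 125 | 301 | 1115 |

Our working covariance is

$$
V_\star=\begin{cases}V_\#,&\kappa\le\kappa_*,\\[2pt] F\operatorname{diag}\{\min(v_j^{\rm Ney},\ \beta v_j^\#)\}F^T,&\kappa>\kappa_*.\end{cases} \tag{5}
$$

Each branch has the form $\Sigma_0^{1/2}\varphi(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2})\Sigma_0^{1/2}$ for a continuous scalar function $\varphi$. Each is therefore independent of the choice of $F$ and continuous in $(\Sigma_1,\Sigma_0,p)$. The construction is equivariant under invertible linear maps of the outcomes, and

$$
V_\#\preceq V_\star\preceq V_{\rm Ney},\qquad V_\star\preceq\beta V_\#. \tag{6}
$$

Hats denote evaluation at $(\hat\Sigma_1,\hat\Sigma_0,p_N)$. For an outcome array $y$ and an assignment $w$, put

$$
T(y,w)=N\hat\tau^T\hat V_\star^{-1}\hat\tau,
$$

with every quantity computed from $(y,w)$. Set $T=0$ if a regression is rank deficient or some $\hat\Sigma_z$ is singular. Prepivoting $T$ by the Gaussian measure with covariance $\hat V_\star$ gives $F_d(T)$, which ranks assignments as $T$ does.

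> **Algorithm 1.** Test of the value $\theta$.
>
> 1. Form $y^\theta_i=y_i(Z_i)-Z_i\theta$.
> 2. For each $w\in\Omega$, compute $T(y^\theta,w)$.
> 3. Return $p_{\rm val}(\theta)=|\Omega|^{-1}\sum_{w\in\Omega}\mathbb 1\{T(y^\theta,w)\ge T(y^\theta,Z)\}$, and reject if $p_{\rm val}(\theta)\le\alpha$.

Let $C_N^\star=\{\theta:p_{\rm val}(\theta)>\alpha\}$, and define the Wald ellipsoids

$$
\mathcal E_N(r)=\{\theta:N(\hat\tau-\theta)^T\hat V_\star^{-1}(\hat\tau-\theta)\le r\}.
$$

**Theorem 1.** *Consider a completely randomized or rerandomized design as in §2.2.*

*(a) Under the sharp null with value $\theta$, Algorithm 1 rejects with probability at most $\alpha$, for every $N$.*

*(b) Under Assumptions 1–3, $\mathbb P\{\mathcal E_N(c-\epsilon)\subseteq C_N^\star\subseteq\mathcal E_N(c+\epsilon)\}\to1$ for every $\epsilon\in(0,c)$.*

*(c) Both $C_N^\star$ and $\mathcal E_N(c)$ are valid. No restriction on $\kappa$ or on $\Sigma_{10}$ is needed.*

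By (6), $\mathcal E_N(r)$ always lies inside the corresponding ellipsoid built from Neyman's covariance. The test therefore has at least the limiting power of the Wald randomization test that uses $\hat\tau$ and $\hat V_{\rm Ney}$.

### 4.2 Optimality among all procedures

Put

$$
W=\omega_d\,c^{d/2}(\det V_\#)^{1/2}.
$$

In the next theorem a region may be any jointly measurable set depending on the data and on auxiliary randomness. It need not be convex or centered at any particular estimator.

**Theorem 2.** *Fix covariates and arm sizes consistent with Assumptions 1–3. Let $Z$ follow any design that treats $n_1$ units and does not depend on the potential outcomes, and let $C_N$ be valid under that design. For all $\Sigma_1,\Sigma_0\succ0$ there is a sequence of populations, satisfying Assumptions 1–3 with these limits, along which*

$$
\limsup_N\ N^{d/2}\,\mathbb E\operatorname{vol}(C_N)\ge W,
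$$

*and along which $\mathbb P\{N^{d/2}\operatorname{vol}(C_N)\le w\}$ does not tend to one for any $w<W$.*

Define the *worst-case limiting volume* of a procedure at $(\Sigma_1,\Sigma_0)$ as the infimum of those $w$ for which $\mathbb P\{N^{d/2}\operatorname{vol}(C_N)\le w\}\to1$ along every sequence satisfying Assumptions 1–3 with these limits.

**Corollary 1.** *For the designs of §2.2, and at every $(\Sigma_1,\Sigma_0)$ with $\kappa<\kappa_*$, the smallest worst-case limiting volume of a valid procedure is exactly $W$. The region $C_N^\star$ attains it at all such pairs simultaneously. At any other pair, the smallest value is at least $W$, and that of $C_N^\star$ is at most $\beta^{d/2}W$.*

*Proof.* Theorem 2 gives the lower bound. For the upper bounds, use Theorem 1(b) and the identity $N^{d/2}\operatorname{vol}\mathcal E_N(r)=\omega_dr^{d/2}(\det\hat V_\star)^{1/2}$. If $\kappa<\kappa_*$, then $\hat V_\star\to V_\#$ in probability. Otherwise apply (6). ∎

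Volumes scale as $N^{-d/2}$, so a factor $\beta^{d/2}$ in volume is a factor $\beta$ in sample size.

Calibration to a conservative covariance cannot reach $W$ unless the within-arm covariances are proportional. This is so for every shape of acceptance region, and hence for every base statistic that one might prepivot.

**Proposition 2.** *Let $\bar V$ be conservative, and let $S$ be a Borel set with probability at least $1-\alpha$ under $\mathcal N(0,\bar V)$.*

*(a) If $\kappa>1$, then $V_\#$ is not conservative and $\operatorname{vol}(S)>W$.*

*(b) For even $d$, any $p$ and any $\rho\in(0,1)$, there are $\Sigma_1,\Sigma_0$ with $\kappa=\{(1+\rho)/(1-\rho)\}^4$ for which every such $\bar V$ and $S$ satisfy $\operatorname{vol}(S)\ge(1+\rho^2)^{d/2}W$.*

In part (b), $\kappa<\kappa_*$ exactly when $\rho^2<d/(2c-d)$. Within the range where $C_N^\star$ is optimal, the cost of conservativeness in sample size can thus come arbitrarily close to $2c/(2c-d)$, which tends to 2 as $d\to\infty$.

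### 4.3 Examples

**Example 1 (One outcome).** If $d=1$ then $\kappa=1$, and $V_\star=\sigma_1^2/p+\sigma_0^2/q-(\sigma_1-\sigma_0)^2$. This is the Cauchy–Schwarz bound of Neyman (1923). It is conservative, so the phenomenon studied here begins at $d=2$.

**Example 2 (A change in correlation).** The multivariate simulation of Cohen and Fogarty (2022) has $d=25$, $p=0.2$ and $\Sigma_1=I$, while $\Sigma_0$ has unit variances and all correlations equal to 0.95. The eigenvalues of $\Sigma_0$ are 23.8 and 0.05, the latter 24 times. Hence $\kappa=476<\kappa_*$ at $\alpha=0.05$. The corresponding eigenvalues are 34.75 and 5.06 for $V_{\rm Ney}$, and 19.71 and 4.46 for $V_\#$. Neyman's ellipsoid has about 6.1 times the optimal volume, and needs about 16% more units to match it.

**Example 3 (Opposite changes in scale).** Take $d=10$, $p=1/2$ and $\Sigma_0=I$. Suppose that treatment multiplies five standard deviations by 4 and divides the other five by 4, leaving the outcomes uncorrelated. Then $\kappa=256<\kappa_*$ at $\alpha=0.05$, and $V_{\rm Ney}=1.36\,V_\#$. After rescaling the outcomes, this is the construction in Proposition 2(b) with $\rho=0.6$. Every region calibrated to a conservative covariance needs at least 36% more units than $C_N^\star$ to reach the same volume.

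*Remark 1.* The matrix $\hat V_\star$ is justified for the joint Wald statistic at level $\alpha$. Projections of $\mathcal E_N(c)$ give simultaneous intervals for all contrasts. However, $a^T\hat V_\star a$ need not be a conservative variance for a single contrast $a^T\hat\tau$.

## 5 Gaussian comparison without the Loewner order

### 5.1 From a moment generating function to a tail probability

The Chernoff bound for $\mathbb P(\chi^2_d>c)$ is optimized at the exponent $s/2$. The next theorem says that a centered Gaussian quadratic form whose moment generating function is no larger at this one point also has an exact tail probability that is no larger.

**Theorem 3.** *Let $c>d$ and $s=1-d/c$. Let $X\sim\mathcal N(0,V)$ in $\mathbb R^d$, where $V\succeq0$ satisfies*

$$
I-sV\succ0,\qquad\det(I-sV)\ge(1-s)^d. \tag{7}
$$

*Then $\mathbb P(\|X\|^2>c)\le\mathbb P(\chi^2_d>c)$.*

Anderson's theorem gives this conclusion when $V\preceq I$. Condition (7) allows eigenvalues above one, provided that others are far enough below one.

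### 5.2 The least favorable cross-covariance

**Theorem 4.** *Let $p\in(0,1)$.*

*(a) For all $\Sigma_1,\Sigma_0\succ0$, all $V\in\mathcal V$ and $X\sim\mathcal N(0,V)$,*

$$
\mathbb P(X^TV_\star^{-1}X>c)\le\alpha .
$$

*In particular, if $\kappa\le\kappa_*$ then $\max_{V\in\mathcal V}\mathbb P(X^TV_\#^{-1}X>c)=\alpha$, attained at $V=V_\#$.*

*(b) Suppose that $d\ge2$ and $c>d+2$, and define $\kappa_\dagger>1$ by $\cosh(\frac14\log\kappa_\dagger)=c/(c-d-2)$. For every $\kappa>\kappa_\dagger$ there are $\Sigma_1,\Sigma_0$ with eigenvalue ratio $\kappa$, and a $V\in\mathcal V$, such that $\mathbb P(X^TV_\#^{-1}X>c)>\alpha$.*

For fixed $\alpha$ we have $c=d+z_\alpha\sqrt{2d}+O(1)$, where $z_\alpha$ is the upper normal quantile. Both $\kappa_*$ and $\kappa_\dagger$ are therefore asymptotic to $4d^2/z_\alpha^4$. The threshold is thus sharp as $d\to\infty$, including its constant.

If $\kappa>1$, then $V_\#^{-1}V$ has an eigenvalue above one for some $V\in\mathcal V$, by Proposition 2(a). The extreme tail of $X^TV_\#^{-1}X$ is then heavier than that of $\chi^2_d$. Theorem 4 could not have been reached through stochastic dominance.

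### 5.3 A proof sketch for Theorem 4

Change coordinates so that $V_\#=I$. By (2), the elements of $\mathcal V$ are

$$
V=A^2+B^2+AKB+BK^TA,\qquad\|K\|_{\rm op}\le1, \tag{8}
$$

with $A,B$ positive diagonal and $A+B=I$. Thus $\operatorname{tr}V\le d$, so the limiting Wald statistic never has too large a mean. A small rotation $K$ spreads the eigenvalues of $V$ at first order and lowers their sum at second order. Both changes affect the tail probability at second order, and comparing them gives part (b).

Part (a) requires control of all $K$. By Theorem 3 it is enough to verify (7), and by concavity it is enough to do so for orthogonal $K$. We bound the determinant below by a product of two determinants and expand both by rows. Up to a common factor, the coefficients are principal minors of a skew-symmetric matrix, so they do not cancel. The Cauchy–Schwarz inequality then finishes the argument.

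## 6 Extension to other sets of covariances

Further arms, interference, or knowledge of the full marginal distributions lead to other sets of compatible covariances. At the level of the Gaussian limit, Theorem 3 applies to any convex set of this kind.

**Proposition 3.** *Let $\mathcal U$ be a compact convex set of positive semidefinite $d\times d$ matrices containing a nonsingular one. Let $V_D$ maximize the determinant over $\mathcal U$, and suppose that $V\preceq LV_D$ for all $V\in\mathcal U$. Put*

$$
\gamma=\frac{Ls}{1-(1-s)^L}\le1+Ls .
$$

*Then $\{x:x^TV_D^{-1}x\le\gamma c\}$ has probability at least $1-\alpha$ under $\mathcal N(0,V)$ for every $V\in\mathcal U$. Its volume is at most $\gamma^{d/2}$ times that of any Borel set with this property.*

*Proof.* The first-order condition at $V_D$ is $\operatorname{tr}(V_D^{-1}V)\le d$, as in Kiefer and Wolfowitz (1960). The eigenvalues $\lambda_j$ of $V_D^{-1}V$ lie in $[0,L]$, and $1-sL/\gamma=(1-s)^L>0$. By concavity of the logarithm,

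$$
\sum_j\log(1-s\lambda_j/\gamma)\ge\sum_j\lambda_j\log(1-s)\ge d\log(1-s).
$$

Theorem 3 gives the coverage. The volume bound follows from the Neyman–Pearson lemma under $\mathcal N(0,V_D)$. Finally, $(1-s)^L\le(1+Ls)^{-1}$ gives $\gamma\le1+Ls$. ∎

Making $V_D$ conservative by rescaling would cost the smallest admissible factor $L$. Validity costs only $1+O(L/\sqrt d)$.

## 7 Discussion

### 7.1 An open question: the region beyond the threshold

For fixed $d$, Theorem 4 places the largest eigenvalue ratio at which $V_\#$ is always valid between $\kappa_*$ and $\kappa_\dagger$. We do not know its exact value. Nor do we know the optimal region for larger ratios, where Corollary 1 determines the required sample size only up to the factor $\beta$.

Our optimality statement is a worst case over populations with given limiting covariances, and the lower bound is proved on Gaussian populations. On other populations, a procedure that uses the full marginal distributions may do better, as that of Aronow et al. (2014) can when $d=1$. It would be useful to know for which marginal distributions Proposition 3 holds with $\gamma=1$.

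### 7.2 Summary

Joint inference on several average effects requires protection against every compatible covariance, but it does not require a matrix that dominates them all. In two-arm experiments satisfying Assumptions 1–3 with $\kappa<\kappa_*$, calibration to the geometric mean alone is valid and has minimax volume. The covariance (5) extends validity to all eigenvalue ratios, never exceeds Neyman's, and yields a randomization test that remains exact under the sharp null.

# Appendix

## A Useful lemmas

Let $\xi_1,\xi_2,\dots$ be independent standard normal variables. For $\lambda\in[0,\infty)^d$, put $Q_\lambda=\sum_j\lambda_j\xi_j^2$ and $H(\lambda)=\mathbb P(Q_\lambda>c)$. The function $H$ is continuous and nondecreasing in each coordinate.

We use the following elementary fact. If $g$ is a continuous density on $[0,\infty)$ and $\tilde g$ is its convolution with the law of $\mu\chi^2_2$, where $\mu>0$, then

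$$
\tilde g+2\mu\tilde g'=g. \tag{9}
$$

The first lemma is a form of the differentiation identity used by Bock et al. (1987) and Székely and Bakirov (2003).

**Lemma A.** *Let $\lambda$ follow a differentiable path on which only $\lambda_1$ and $\lambda_2$ vary, both being positive. Let $h$ be the density of $Q_\lambda+\lambda_1E_1+\lambda_2E_2$, where $E_1,E_2$ are further independent $\chi_2^2$ variables. Then, along the path,*

$$
dH=h(c)\,d(\lambda_1+\lambda_2)+2h'(c)\,d(\lambda_1\lambda_2),
$$

*and $h(c)$ and $h'(c)$ are continuous in $(\lambda_1,\lambda_2)$.*

*Proof.* Let $h_1$ be the density of $Q_\lambda+\lambda_1E_1$. It is a convolution with the bounded continuous density of $\lambda_1\chi^2_3$, so it is jointly continuous in its argument and in $\lambda$. The same holds for $h$.

Put $\mathcal L(u)=\prod_j(1+2u\lambda_j)^{-1/2}$. The distribution function of $Q_\lambda$ has Laplace transform $\mathcal L(u)/u$. Its derivative in $\lambda_1$ is $-\mathcal L(u)/(1+2u\lambda_1)$, which is the transform of $-h_1$. Integrating over an interval of values of $\lambda_1$ and using uniqueness of Laplace transforms gives $\partial_1H=h_1(c)$. By (9), $h_1=h+2\lambda_2h'$, which also shows that $h'(c)$ is continuous. Symmetrically, $\partial_2H=h(c)+2\lambda_1h'(c)$. The chain rule gives the result. ∎

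Bounds of the next type are known for modes of self-decomposable laws (Sato and Yamazato, 1978). We give a direct proof.

**Lemma B.** *Let $g$ be the density of $Y=\sum_{i=1}^r\mu_i\xi_i^2$, where $r\ge3$ and all $\mu_i>0$. Then $g'(x)>0$ for $0<x<\sum_i\mu_i-2\max_i\mu_i$.*

*Proof.* In polar coordinates, $Y$ is a $\chi^2_r$ variable times an independent variable in $[\min\mu_i,\max\mu_i]$. Hence $g$ is smooth and positive on $(0,\infty)$, with $g'>0$ near zero. Let $x_0$ be the first positive zero of $g'$.

Let $g_i$ be the density of $Y$ plus an independent $\mu_i\chi^2_2$ variable. Differentiating the Laplace transform of $Y$ gives $xg(x)=\sum_i\mu_ig_i(x)$. Differentiate this identity at $x_0$ and use (9) to get

$$
2g(x_0)=\sum_i\{g(x_0)-g_i(x_0)\}.
$$

Each summand is nonnegative, because $g$ increases up to $x_0$. Therefore

$$
\Big(\sum_i\mu_i-x_0\Big)g(x_0)=\sum_i\mu_i\{g(x_0)-g_i(x_0)\}\le2g(x_0)\max_i\mu_i .\qquad∎
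$$

**Lemma C.** *Let $K$ be orthogonal, and put $U=(K+I)/2$ and $\Delta=(K-I)/2$. Suppose that, for each $j$,*

$$
\ell_j\ge1,\qquad m_j\ge1,\qquad 2|r_j|\le\sqrt{(\ell_j-1)(m_j+1)}+\sqrt{(\ell_j+1)(m_j-1)}. \tag{10}
$$

*Then*

$$
\Gamma=U^T\operatorname{diag}(\ell)U+\Delta^T\operatorname{diag}(m)\Delta+U^T\operatorname{diag}(r)\Delta+\Delta^T\operatorname{diag}(r)U
$$

*is positive definite, and $\det\Gamma\ge1$.*

*Proof.* Orthogonality of $K$ gives

$$
U^TU+\Delta^T\Delta=I,\qquad U^T\Delta+\Delta^TU=0. \tag{11}
$$

*Step 1: signs of mixed determinants.* For $J\subseteq\{1,\dots,d\}$, let $\pi_J$ be the determinant of the matrix whose $j$th row comes from $\Delta$ if $j\in J$ and from $U$ otherwise. By multilinearity, $\sum_J\pi_J=\det(U+\Delta)=\pm1$.

Choose $J_0$ with $\pi_{J_0}\ne0$, and exchange the rows indexed by $J_0$ between $U$ and $\Delta$. Call the resulting matrices $\tilde U$ and $\tilde\Delta$. The second identity in (11) is a sum over rows of terms symmetric in the two matrices, so it survives the exchange. Since $\det\tilde U=\pi_{J_0}\ne0$, it follows that $R=\tilde\Delta\tilde U^{-1}$ is skew-symmetric.

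Factoring $\tilde U$ out on the right shows that $\pi_J/\pi_{J_0}$ is the principal minor of $R$ indexed by the symmetric difference of $J$ and $J_0$. A real skew-symmetric matrix has zero determinant in odd order and nonnegative determinant in even order. So the nonzero $\pi_J$ share one sign, the corresponding $|J|$ share one parity, and $\sum_J|\pi_J|=1$.

*Step 2: a sum of two squares.* Write $\ell_j=\cosh2u_j$ and $m_j=\cosh2v_j$ with $u_j,v_j\ge0$. The last condition in (10) reads $|r_j|\le\sinh(u_j+v_j)$. Multiply the pair $(u_j,v_j)$ by a number in $[-1,1]$ chosen so that $r_j=\sinh(u_j+v_j)$. This can only lower $\ell_j$ and $m_j$, and hence can only lower $\Gamma$ in the Loewner order. We may therefore assume this equality, with $u_j,v_j$ real. Then

$$
\Gamma=\tfrac12(P_+^TP_++P_-^TP_-),\qquad P_\pm=\operatorname{diag}(e^{\pm u_j})\,U\pm\operatorname{diag}(e^{\pm v_j})\,\Delta .
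$$

*Step 3: conclusion.* Put $w_J=\exp(\sum_{j\notin J}u_j+\sum_{j\in J}v_j)$. Multilinearity gives

$$
\det P_+=\sum_Jw_J\pi_J,\qquad\det P_-=\sum_J(-1)^{|J|}w_J^{-1}\pi_J .
$$

By Step 1 there is no cancellation in either sum. The Cauchy–Schwarz inequality yields

$$
|\det P_+|\,|\det P_-|=\Big(\sum_Jw_J|\pi_J|\Big)\Big(\sum_Jw_J^{-1}|\pi_J|\Big)\ge1 .
$$

Thus $P_+$ and $P_-$ are invertible, and $\Gamma\succ0$. Concavity of $\log\det$ gives $\det\Gamma\ge|\det P_+|\,|\det P_-|\ge1$. ∎

## B Proofs of main results

### B.1 Proof of Theorem 3

Let

$$
\Lambda=\Big\{\lambda\in[0,1/s)^d:\ \prod_j(1-s\lambda_j)\ge(1-s)^d\Big\}.
$$

On $\Lambda$ each factor lies in $[(1-s)^d,1]$, so $\Lambda$ is compact. We must show that $(1,\dots,1)$ maximizes $H$ over $\Lambda$.

Choose a maximizer $\lambda$. By monotonicity of $H$, we may raise a coordinate until the product constraint holds with equality. If all coordinates then agree, they equal one and we are done. Otherwise, relabel so that $\lambda_1=\max_j\lambda_j>\lambda_2$.

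Put $\mu_j=\lambda_j/(1-s\lambda_j)$, so that $\prod_j(1+s\mu_j)=(1-s)^{-d}$. The $\mu_j$ are not all equal, so the arithmetic–geometric mean inequality is strict and gives $\sum_j\mu_j>d/(1-s)=c$. Since $\mu_1$ is the largest of them,

$$
\sum_j\mu_j+2\mu_1+2\mu_2-2\max_j\mu_j>c. \tag{12}
$$

Now move $\lambda_1$ and $\lambda_2$ toward each other, by setting

$$
1-s\lambda_1(u)=(1-s\lambda_1)e^{u},\qquad1-s\lambda_2(u)=(1-s\lambda_2)e^{-u}.
$$

For small $u>0$ the path stays in $\Lambda$, satisfies $\lambda_1(u)>\lambda_2(u)>0$, and preserves the strict inequality (12). Along it,

$$
\frac{d}{du}(\lambda_1+\lambda_2)=s\,\frac d{du}(\lambda_1\lambda_2)=\frac{\lambda_1-\lambda_2}{s}>0 .
$$

By Lemma A, $dH/du$ has the sign of $sh(c)+2h'(c)$. This is the sign of the derivative of $e^{sx/2}h(x)$ at $x=c$.

Comparison of Laplace transforms shows that $e^{sx/2}h(x)$ is proportional to the density of $Q_\mu+\mu_1E_1+\mu_2E_2$. This is a weighted sum of at least six squared normals with positive weights. The weights total $\sum_j\mu_j+2\mu_1+2\mu_2$, and the largest is $\max_j\mu_j$. By (12) and Lemma B, the density has a positive derivative at $c$. Hence $dH/du>0$ for all small $u>0$. As $H$ is continuous at $u=0$, this contradicts maximality. ∎

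### B.2 Proofs of Theorem 4 and Proposition 2

*Proof of Theorem 4(a).* Write $V_\star=F\operatorname{diag}(v_j)F^T$, and transform $X$ by $\operatorname{diag}(v_j^{-1/2})F^{-1}$. Then $V_\star$ becomes $I$, and $V$ takes the form (8) with

$$
A=\operatorname{diag}(a_j),\quad B=\operatorname{diag}(b_j),\quad a_j=\sigma_{1j}\sqrt{\frac{q}{pv_j}},\quad b_j=\sigma_{0j}\sqrt{\frac{p}{qv_j}} .
$$

Note that

$$
(a_j+b_j)^2=v_j^\#/v_j,\qquad a_j^2/q+b_j^2/p=v_j^{\rm Ney}/v_j .
$$

By Theorem 3 it suffices to prove (7). The matrix $V$ is affine in $K$ and $\log\det$ is concave, so the set of $K$ satisfying (7) is convex. Every contraction is a convex combination of orthogonal matrices. We may therefore take $K$ orthogonal.

In that case $V=GG^T$, where, in the notation of Lemma C,

$$
G=AK+B=(A+B)U+(A-B)\Delta .
$$

The matrix $(I-sV)/(1-s)$ has the same eigenvalues as $(1+t)I-tG^TG$. By (11), for any real $\eta$ the latter is the matrix $\Gamma$ of Lemma C with

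$$
\ell_j=1+t\{1-(a_j+b_j)^2\},\quad m_j=1+t\{1-(a_j-b_j)^2\},\quad r_j=t(\eta-a_j^2+b_j^2).
$$

It remains to find one $\eta$ for which (10) holds for every $j$.

*Case 1: $\kappa\le\kappa_*$.* Here $a_j+b_j=1$, so $\ell_j=1$ and $m_j\ge1$. Write $a_j/b_j=e^{2\zeta_j}$. Then $a_j^2-b_j^2=a_j-b_j=\tanh\zeta_j$, and (10) becomes

$$
|\eta-\tanh\zeta_j|\le\frac{\operatorname{sech}\zeta_j}{\sqrt{2t}}. \tag{13}
$$

The eigenvalues of $\Sigma_0^{-1}\Sigma_1$ are proportional to $e^{4\zeta_j}$. By (4), $\cosh(\zeta_i-\zeta_j)\le c/(c-d)=1+1/t$ for all $i,j$. Equivalently, $\sinh^2\{(\zeta_i-\zeta_j)/2\}\le1/(2t)$. Hence

$$
\frac{|\tanh\zeta_i-\tanh\zeta_j|}{\operatorname{sech}\zeta_i+\operatorname{sech}\zeta_j}=\frac{|\sinh\{(\zeta_i-\zeta_j)/2\}|}{\cosh\{(\zeta_i+\zeta_j)/2\}}\le\frac1{\sqrt{2t}} .
$$

The intervals (13) intersect in pairs, so they have a common point.

*Case 2: $\kappa>\kappa_*$.* Take $\eta=q-p$. Each coordinate is of one of two kinds.

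Suppose first that $v_j=v_j^{\rm Ney}$, so that $a_j^2/q+b_j^2/p=1$. For real $x,y$, the Cauchy–Schwarz inequality gives

$$
(\ell_j-1)x^2+2r_jxy+(m_j-1)y^2=t\big[q(x+y)^2+p(x-y)^2-\{a_j(x+y)+b_j(x-y)\}^2\big]\ge0 .
$$

Thus $\ell_j,m_j\ge1$ and $r_j^2\le(\ell_j-1)(m_j-1)$, which implies (10).

Suppose instead that $v_j=\beta v_j^\#$, so that $(a_j+b_j)^2=1/\beta$. Then $m_j\ge\ell_j=1+t(1-1/\beta)\ge1$ and $|r_j|\le t(|\eta|+1/\beta)$. It suffices for (10) that $r_j^2\le\ell_j^2-1$, and hence that

$$
t(|\eta|+1/\beta)^2\le2(1-1/\beta)+t(1-1/\beta)^2 .
$$

This rearranges to $\beta\ge\{2+2t(1+|\eta|)\}/\{2+t(1-\eta^2)\}$. Since $1+|\eta|=2\max(p,q)$ and $1-\eta^2=4pq$, it holds with equality by (4).

The last assertion of part (a) follows because $V_\#\in\mathcal V$. ∎

*A two-dimensional block.* Any positive diagonal $A,B$ with $A+B=I$ arise in (8), with $V_\#=I$, from $\Sigma_1=(p/q)A^2$ and $\Sigma_0=(q/p)B^2$. For $\rho\in(0,1)$, consider a pair of coordinates with

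$$
a_1=b_2=(1+\rho)/2,\qquad a_2=b_1=(1-\rho)/2 .
$$

Let $K$ act on this pair as a rotation, with $K_{11}=K_{22}=\cos\phi$ and $K_{12}=-K_{21}=\sin\phi$, and as the identity elsewhere. The corresponding block of $V$ has eigenvectors $(1,\pm1)/\sqrt2$ and eigenvalues

$$
\lambda_\pm(\phi)=\frac{1+\rho^2}2+\frac{1-\rho^2}{2}\cos\phi\pm\rho\sin\phi. \tag{14}
$$

The rest of $V$ is the identity. If every other $a_j$ lies between $a_2$ and $a_1$, then

$$
\kappa=\Big(\frac{1+\rho}{1-\rho}\Big)^4,\qquad\cosh\big(\tfrac14\log\kappa\big)=\frac{1+\rho^2}{1-\rho^2}.
$$

*Proof of Theorem 4(b).* Use one such block, with $\rho$ determined by $\kappa$, and set $a_j=b_j=1/2$ elsewhere. By (14),

$$
\frac d{d\phi}(\lambda_++\lambda_-)=-(1-\rho^2)\phi+O(\phi^3),\qquad\frac d{d\phi}(\lambda_+\lambda_-)=-(1+\rho^2)\phi+O(\phi^3).
$$

At $\phi=0$ we have $H=\alpha$, and $h$ in Lemma A is the $\chi^2_{d+4}$ density $f$. It satisfies $2f'(c)=-f(c)(c-d-2)/c$. Therefore

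$$
\frac{dH}{d\phi}=\phi f(c)\Big\{(1+\rho^2)\frac{c-d-2}{c}-(1-\rho^2)\Big\}+o(\phi).
$$

The term in braces is positive exactly when $\kappa>\kappa_\dagger$. In that case $H>\alpha$ for small $\phi>0$. ∎

*Proof of Proposition 2.* The Neyman–Pearson lemma gives $\operatorname{vol}(S)\ge\omega_dc^{d/2}(\det\bar V)^{1/2}$. Normalize so that $V_\#=I$.

(a) If $\kappa>1$, then $a_i\ne a_j$ for some $i,j$. Let $K$ be a rotation through a small angle $\phi$ in these coordinates. Then $V_{ij}=(a_i-a_j)\sin\phi$, while $V_{ii}$ and $V_{jj}$ are $1-O(\phi^2)$. So $V$ has an eigenvalue above one, and $I$ is not conservative. Hence $\bar V\succeq I$ and $\bar V\ne I$, which gives $\det\bar V>1$.

(b) Use $d/2$ of the blocks above. In (14) choose $\cos\phi=(1-\rho^2)/(1+\rho^2)$ and $\sin\phi=\pm2\rho/(1+\rho^2)$, which gives $\lambda_\pm=1+\rho^2$. Varying the block and the sign, we obtain an orthonormal basis $w_1,\dots,w_d$ with $\bar V\succeq(1+\rho^2)w_jw_j^T$ for each $j$. Equivalently, $w_j^T\bar V^{-1}w_j\le(1+\rho^2)^{-1}$. Hadamard's inequality for $\bar V^{-1}$ gives $\det\bar V\ge(1+\rho^2)^d$. ∎

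### B.3 Proofs of Proposition 1 and Theorem 1

We use the finite population central limit theorem in the following form (Li and Ding, 2017). Suppose that fixed vectors $u_i$ have mean zero, covariance tending to $S_u$, and bounded average fourth moments. Under complete randomization and Assumption 1, $N^{-1/2}\sum_iZ_iu_i$ converges in distribution to $\mathcal N(0,pqS_u)$.

*Proof of Proposition 1.* Consider complete randomization first. By Chebyshev's inequality and Assumption 3, the first and second moments within each arm differ from their population values by $o_p(1)$. The same therefore holds for the regression slopes and residual covariances. The covariate means in the two arms are $O_p(N^{-1/2})$. Since residuals and covariates sum to zero over the population,

$$
\sqrt N(\hat\tau-\bar\tau)=\frac1{\sqrt N}\sum_iZ_i\Big\{\frac{e_i(1)}{p_N}+\frac{e_i(0)}{q_N}\Big\}+o_p(1),\qquad\sqrt N\hat\delta=\frac1{\sqrt N}\sum_i\frac{Z_ix_i}{p_Nq_N}.
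$$

These vectors are jointly asymptotically Gaussian, and the first has limiting covariance (1). The two limits are independent, because the residuals are orthogonal to the covariates.

Under the limit law of $\sqrt N\hat\delta$, the set $\mathcal M$ has positive probability and a null boundary. Conditioning on $\sqrt N\hat\delta\in\mathcal M$ thus preserves the limit law of the first vector and every convergence in probability. ∎

*Proof of Theorem 1.* (a) Under the sharp null, $y^\theta=y(0)$ does not depend on $Z$, and $Z$ is uniform on $\Omega$. Hence $\mathbb P\{p_{\rm val}(\theta)\le\alpha\}\le\alpha$.

(b) Let $\mathcal R_N(M)$ be the set of arrays $(r_i)_{i\le N}$ in $\mathbb R^d$ with mean zero, identity covariance, zero covariance with the $x_i$, and $N^{-1}\sum_i\|r_i\|^4\le M$.

Take any sequence or subsequence of such arrays, and set $y_i(1)=y_i(0)=r_i$. These populations satisfy Assumptions 1–3, with $\kappa=1$ and $V=V_\#=I/(pq)$. By Proposition 1, $T(r,w)$ converges in distribution to $\chi^2_d$ when $w$ is uniform on $\Omega$. Since the sequence was arbitrary, for each $u>0$,

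$$
\sup_{r\in\mathcal R_N(M)}\Big|\,|\Omega|^{-1}\sum_{w\in\Omega}\mathbb 1\{T(r,w)\ge u\}-\{1-F_d(u)\}\Big|\to0. \tag{15}
$$

The statistic $T$ is unchanged when an affine function of the covariates is added to the outcomes, and when an invertible linear map is applied to them. Hence $T(y^\theta,w)=T(r^\theta,w)$, where $r^\theta$ consists of the residuals of $y^\theta$ on $(1,x_i)$, standardized to have identity covariance. We claim that there is a constant $M$ such that, with probability tending to one, $r^\theta$ is defined and lies in $\mathcal R_N(M)$ for all $\theta$ at once.

The vectors $(y_i(Z_i),Z_i,x_i)$ have bounded average fourth moments, and their empirical covariance converges in probability. Its limit is nonsingular. Indeed, the limiting variance of $a^Ty_i(Z_i)+bZ_i+u^Tx_i$ is at least $a^T(p\Sigma_1+q\Sigma_0)a$. When $a=0$, it equals $pqb^2$ plus the limiting variance of $u^Tx_i$.

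On the event that this empirical covariance has its smallest eigenvalue above a fixed positive constant, every $r^\theta$ is defined. Each of its coordinates is a linear function of the centered vectors with unit empirical variance. The coefficients of these functions are then bounded uniformly in $\theta$, and the claim follows.

Subtracting $\theta$ from the treated outcomes leaves $\hat\Sigma_1$ and $\hat\Sigma_0$ unchanged. With probability tending to one, therefore,

$$
T(y^\theta,Z)=N(\hat\tau-\theta)^T\hat V_\star^{-1}(\hat\tau-\theta)\quad\text{for all }\theta .
$$

Applying (15) at $u=c-\epsilon$ and $u=c+\epsilon$ proves the two inclusions.

(c) If $\kappa\ne\kappa_*$, then $\hat V_\star\to V_\star$ in probability. If $\kappa=\kappa_*$, then $\hat V_\star\succeq\hat V_\#$, and $\hat V_\#\to V_\#=V_\star$ in probability. A centered Gaussian quadratic form has no positive atoms. In either case, Proposition 1 gives

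$$
\liminf_N\mathbb P\{\bar\tau\in\mathcal E_N(c-\epsilon)\}\ge\mathbb P(X^TV_\star^{-1}X\le c-\epsilon),\qquad X\sim\mathcal N(0,V),
$$

with $V\in\mathcal V$. As $\epsilon\downarrow0$, the right side tends to a limit of at least $1-\alpha$, by Theorem 4(a). This proves that $\mathcal E_N(c)$ is valid, and part (b) gives the same for $C_N^\star$. ∎

### B.4 Proof of Theorem 2

We average over random populations, a common device for design-based lower bounds; see, for example, Sandoval et al. (2026). The posterior calculation is the familiar one for perfectly correlated Gaussian potential outcomes (Imbens and Rubin, 2015, Chapter 8).

Let $\nu_1,\nu_0,g_1,g_2,\dots$ be independent $\mathcal N(0,I_d)$ vectors, independent of the assignments and of any auxiliary randomness. Set

$$
y_i(z)=FD_z(\nu_z+g_i).
$$

Almost surely, these populations satisfy Assumptions 2 and 3 with limits $\Sigma_1,\Sigma_0$. The moments of the outcomes converge by the strong law. The entries of $N^{-1}\sum_ix_ig_i^T$ are centered Gaussian with variance $O(1/N)$, so they tend to zero by the Borel–Cantelli lemma.

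Given $Z$, the observed outcomes are equivalent to the vectors $o_i=\nu_{Z_i}+g_i$. Conditionally on the data, $\nu_1$ and $\nu_0$ are independent Gaussian vectors with covariances $I/(n_1+1)$ and $I/(n_0+1)$. A unit in arm $z$ has missing outcome $FD_{1-z}(o_i+\nu_{1-z}-\nu_z)$. Consequently

$$
\bar\tau=(\text{a function of the data})+F(q_ND_1+p_ND_0)(\nu_1-\nu_0).
$$

The conditional law of $\sqrt N\bar\tau$ is thus Gaussian, with nonrandom covariance

$$
\Big(\frac N{n_1+1}+\frac N{n_0+1}\Big)F(q_ND_1+p_ND_0)^2F^T\longrightarrow V_\# .
$$

By the Neyman–Pearson lemma, the largest probability that a Gaussian law with covariance $V_\#$ gives to a set of volume $v$ is

$$
\Psi(v)=F_d\{c\,(v/W)^{2/d}\}.
$$

The derivative of $\Psi$ is the Gaussian density on the boundary of the maximizing ellipsoid. So $\Psi$ is strictly increasing and concave, and $\Psi(W)=1-\alpha$. The analogous functions for the covariances in the previous display converge uniformly to $\Psi$. Averaging over all sources of randomness, we obtain

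$$
\mathbb P(\bar\tau\in C_N)\le\mathbb E\,\psi_N+o(1),\qquad\psi_N=\mathbb E\big[\Psi\{N^{d/2}\operatorname{vol}(C_N)\}\,\big|\,\text{population}\big].
$$

By validity and Fatou's lemma, the left side has lower limit at least $1-\alpha$. Since $0\le\psi_N\le1$, the reverse Fatou lemma gives $\mathbb E(\limsup_N\psi_N)\ge1-\alpha$. Hence some realized sequence of populations satisfies Assumptions 1–3, has limits $\Sigma_1,\Sigma_0$, and has $\limsup_N\psi_N\ge\Psi(W)$.

Along this sequence, Jensen's inequality gives the bound on the expected volume. If $\mathbb P\{N^{d/2}\operatorname{vol}(C_N)\le w\}\to1$ for some $w<W$, then $\limsup_N\psi_N\le\Psi(w)<\Psi(W)$, a contradiction. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Aronow, P. M., Green, D. P. and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. *Ann. Statist.* 42, 850–871.

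Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. *J. Amer. Statist. Assoc.* 83, 687–697.

Bhatia, R. (2007). *Positive Definite Matrices*. Princeton University Press.

Bock, M. E., Diaconis, P., Huffer, F. W. and Perlman, M. D. (1987). Inequalities for linear combinations of gamma random variables. *Canad. J. Statist.* 15, 387–395.

Chernousko, F. L. (1994). *State Estimation for Dynamic Systems*. CRC Press.

Cohen, P. L. and Fogarty, C. B. (2022). Gaussian prepivoting for finite population causal inference. *J. R. Stat. Soc. B* 84, 295–320. arXiv:2002.06654.

Ding, P., Feller, A. and Miratrix, L. (2019). Decomposing treatment effect variation. *J. Amer. Statist. Assoc.* 114, 304–317.

Fogarty, C. B. (2026). Gaussian comparison above the median. arXiv:2607.06874.

Gao, Z., Ge, S. and Qian, J. (2024). Bridging multiple worlds: multi-marginal optimal transport for causal partial-identification problem. arXiv:2406.07868.

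Harshaw, C., Middleton, J. and Sävje, F. (2026). Optimized variance estimation under interference and complex experimental designs. *J. Amer. Statist. Assoc.*, doi:10.1080/01621459.2026.2627027.

Imbens, G. and Menzel, K. (2021). A causal bootstrap. *Ann. Statist.* 49, 1460–1488.

Imbens, G. W. and Rubin, D. B. (2015). *Causal Inference for Statistics, Social, and Biomedical Sciences*. Cambridge University Press.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12, 363–366.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *J. Amer. Statist. Assoc.* 112, 1759–1769.

Li, X. and Ding, P. (2020). Rerandomization and regression adjustment. *J. R. Stat. Soc. B* 82, 241–268.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. *Ann. Appl. Stat.* 7, 295–318.

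Mikhaeil, J. M. and Green, D. P. (2024). Sharp bounds on the variance of general regression adjustment in randomized experiments. arXiv:2411.00191.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. *Ann. Statist.* 40, 1263–1282.

Neyman, J. (1923). On the application of probability theory to agricultural experiments. Essay on principles. Section 9. Translated in *Statist. Sci.* 5 (1990), 465–472.

Sandoval, R. J., Balakrishnan, S., Feller, A., Jordan, M. I. and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.

Sato, K. and Yamazato, M. (1978). On distribution functions of class L. *Z. Wahrsch. Verw. Gebiete* 43, 273–308.

Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126, 184–202.

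Wang, R., Wang, Q., Miao, W. and Zhou, X. (2020). Sharp bounds for variance of treatment effect estimators in the finite population in the presence of covariates. arXiv:2011.09829.

Wu, J. and Ding, P. (2021). Randomization tests for weak null hypotheses in randomized experiments. *J. Amer. Statist. Assoc.* 116, 1898–1913.

Zhao, A. and Ding, P. (2021). Covariate-adjusted Fisher randomization tests for the average treatment effect. *J. Econometrics* 225, 278–294.
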